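\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\MQ}{\mathcal M_{\geqslant}^N}
\newcommand{\grad}{\nabla_G E_{\mathcal G}}
\newcommand{\ES}{E_{\mathrm{ES}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of exponential convergence for the\\
quasi-orthogonal method based on the inverse operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-orthogonal method of Wang and Zhou computes the first $N$ eigenpairs
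of a Schr\"odinger operator without orthogonalization. We give a short,
self-contained proof that both its evolution equation and its two-stage time
discretization converge exponentially. The proof rests on one inequality of
Temple type, which bounds the energy dissipation from below by an explicit
quadratic function of the energy. We assume that the operator is coercive, that
$\lambda_N<\lambda_{N+1}$, and that the initial value $U_0$ has Gram matrix at
least $I_N$ and energy $E(U_0)$ below the first excited level. The trajectory
then converges at the optimal rate $1/\lambda_N-1/\lambda_{N+1}$. The iterates
converge at an explicit geometric rate if the time steps are bounded away from
zero and do not exceed $\lambda_1^2/(8E(U_0))$. These hypotheses are weaker than
the original ones, and the estimates hold from the initial time on.
\end{abstract}

\noindent\textbf{Key words.} eigenvalue problem, quasi-orthogonality,
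Schr\"odinger operator, Temple's inequality, exponential convergence

\smallskip
\noindent\textbf{MSC codes.} 65N25, 65N12, 47J35

\section{Introduction}\label{sec:intro}

Electronic structure calculations call for many mutually orthogonal
eigenfunctions of a Schr\"odinger operator, and orthogonalizing their
approximations is expensive. One remedy is to follow an evolution equation that
maintains orthogonality by itself. Dai, Wang, and Zhou did so for the Kohn--Sham
model \cite{DWZ}. Chu et al.\ \cite{CDWZ} used the inverse operator to obtain a
scheme for linear problems that is free of a CFL condition, and they proved
exponential convergence for orthonormal initial data of low energy.

Wang and Zhou removed the need for orthonormal initial data
\cite{WZflow,WZiter}. In \cite{WZ} they combined this feature with the inverse
operator. The main results of that paper are the exponential convergence of an
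evolution equation \cite[Theorem~3.11]{WZ} and of a two-stage scheme
\cite[Theorem~4.7]{WZ}. In each case the proof estimates the orthogonality
error, obtains convergence from a weak compactness argument, and then develops
local estimates that hold at large times. The local analyses for the equation
and for the scheme are separate. We know of no other proof for the scheme.

The evolution equation is Oja's flow for the inverse operator. For matrices, its
exponential convergence is classical and can be derived from a solution formula
\cite{YHM}; see also \cite{TO}. For discrete iterations a standard tool is
gradient dominance in the sense of Polyak \cite{Polyak}. Alimisis and
Vandereycken \cite{AV} established gradient dominance and quadratic growth for
the block Rayleigh quotient. Wang, Hu, and Wai \cite[Section~3.1]{WHW} found the
sharp angle-dependent constant by means of a commutator identity and principal
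angles. Our key inequality uses the same two ingredients. The inequalities in
\cite{AV,WHW} concern orthonormal frames and the Euclidean gradient, whereas
ours concerns nonorthogonal frames and the dissipation generated by the inverse
operator. For a single normalized function it reduces to Temple's inequality
\cite{Temple}.

Let $E(V_*)$ be the minimal energy and $\ES$ the first excited level, and assume
that $\lambda_N<\lambda_{N+1}$. Our contributions are the following.
\begin{itemize}
\item At every $U$ with Gram matrix at least $I_N$, the flow dissipates the
energy at a rate of at least
\[
\frac{4\,\bigl(E(U)-E(V_*)\bigr)\bigl(\ES-E(U)\bigr)}{\lambda_N\lambda_{N+1}}
\]
(Theorem~\ref{thm:key}). This inequality replaces the orthogonality estimates,
the compactness arguments, and both local analyses.
\item For initial data with such a Gram matrix and $E(U_0)<\ES$, one integration
gives convergence of the trajectory at the rate $1/\lambda_N-1/\lambda_{N+1}$
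(Theorem~\ref{thm:flow}). This removes the loss of $\varepsilon$ in the rate of
\cite{WZ}.
\item For the same data and $0<\tau_{\min}\le\tau_n\le\lambda_1^2/(8E(U_0))$,
two consecutive stages of the scheme contract the energy error by an explicit
factor (Theorem~\ref{thm:scheme}). The upper bound on $\tau_n$ is at least $N$
times the one in \cite[Theorem~4.7]{WZ}.
\end{itemize}
No result of the papers above is used without proof. The existence argument and
the energy identity for the second stage are those of \cite{WZ}, and we repeat
them for completeness.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:model} treats the
evolution equation and proves the key inequality, and
Section~\ref{sec:discrete} treats the scheme. Section~\ref{sec:conclusion}
contains closing remarks. Two elementary lemmas are verified in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

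\subsection{Notation}

We work on a bounded domain $\Omega\subset\mathbb R^d$ and write $(\cdot,\cdot)$
and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. As in
\cite{WZ}, the form
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\mathcal Vuv)\,dx
\]
is assumed to be bounded and coercive on $H_0^1(\Omega)$, and
$\|u\|_a^2=a(u,u)$.

Elements of $X=(H_0^1(\Omega))^N$ are rows $U=(u_1,\dots,u_N)$. Operators act on
them componentwise, while matrices and column vectors multiply them from the
right. For $U,W\in X$, put
\[
\langle U,W\rangle=\bigl((u_i,w_j)\bigr)_{i,j=1}^N,\qquad
\langle U,W\rangle_a=\bigl(a(u_i,w_j)\bigr)_{i,j=1}^N .
\]
The traces of these matrices are the inner products $(U,W)$ and $(U,W)_a$, with
norms $\|U\|$ and $\|U\|_a$. With $\mathcal O^N$ the orthogonal group, let
\[
[U]=\{UQ:Q\in\mathcal O^N\},\qquad
\|[U]-[W]\|_a=\min_{Q\in\mathcal O^N}\|U-WQ\|_a .
\]
Symmetric matrices are ordered as quadratic forms. The quasi-Stiefel set is
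\[
\MQ=\{U\in X:\langle U,U\rangle\ge I_N\}.
\]

\subsection{Problem setting}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of
$-\Delta+\mathcal V$, and let $\{v_j\}_{j\ge1}$ be a corresponding orthonormal
basis of $L^2(\Omega)$. The inverse operator $\G=(-\Delta+\mathcal V)^{-1}$
satisfies $\G v_j=\lambda_j^{-1}v_j$. For $u,v\in H_0^1(\Omega)$,
\[
a(\G u,v)=(u,v),\qquad
\|u\|_a^2=\sum_{j\ge1}\lambda_j(u,v_j)^2\ge\lambda_1\|u\|^2 .
\]
The target is $V_*=(v_1,\dots,v_N)$, and we assume throughout that
$\lambda_N<\lambda_{N+1}$. Set
\[
\delta=\frac1{\lambda_N}-\frac1{\lambda_{N+1}},\qquad
g=\frac{\lambda_{N+1}-\lambda_N}{2}.
\]
The energy, the energy error, and the first excited level are
\[
E(U)=\tfrac12\|U\|_a^2,\qquad e(U)=E(U)-E(V_*),\qquad \ES=E(V_*)+g .
\]
Our convergence results hold for initial data in
\[
\mathcal S_*=\{U\in\MQ:E(U)<\ES\}=\{U\in\MQ:e(U)<g\}.
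\]
This set contains the set $\mathcal S=\{U\in\MQ:e(U)\le g/2\}$ used in
\cite{WZ}. The letter $C$ denotes constants that depend only on
$\lambda_1,\dots,\lambda_{N+1}$, on $E(U_0)$, and, for the scheme, on
$\tau_{\min}$.

\section{The quasi-orthogonal model}\label{sec:model}

We first express the energy dissipation as a sum of squares. We then bound this
sum from below and integrate.

\subsection{The evolution equation}

The model of \cite{WZ} is
\begin{equation}\label{eq:flow}
\frac{\mathrm dU}{\mathrm dt}=\grad(U):=\G U-U\langle\G U,U\rangle,
\qquad U(0)=U_0 .
\end{equation}
To each $U\in X$ we attach the symmetric matrices
\[
M=\langle U,U\rangle,\qquad K=\langle U,U\rangle_a,\qquad
A=\langle U,\G U\rangle,\qquad O=M-I_N,
\]
and the numbers
\[
\D(U)=\tr(AK-M^2),\qquad \R(U)=\tr(MO).
\]
Clearly $\R\ge0$ on $\MQ$. To evaluate $\D$, introduce the row vectors
$x_j=\bigl((u_1,v_j),\dots,(u_N,v_j)\bigr)$ and the numbers
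$p_{jk}=x_jx_k^\top=p_{kj}$. Then
\begin{equation}\label{eq:expand}
M=\sum_jx_j^\top x_j,\qquad
K=\sum_j\lambda_jx_j^\top x_j,\qquad
A=\sum_j\lambda_j^{-1}x_j^\top x_j,\qquad
\tr(x_j^\top x_jx_k^\top x_k)=p_{jk}^2 .
\end{equation}
Pairing the terms $(j,k)$ and $(k,j)$ gives a formula of the kind familiar from
double-bracket flows \cite{Brockett}:
\begin{equation}\label{eq:D}
\D(U)=\sum_{j,k}\Bigl(\frac{\lambda_k}{\lambda_j}-1\Bigr)p_{jk}^2
=\sum_{j<k}(\lambda_k-\lambda_j)
\Bigl(\frac1{\lambda_j}-\frac1{\lambda_k}\Bigr)p_{jk}^2\ge0 .
\end{equation}
These series converge absolutely, because
$\sum_{j,k}\lambda_kp_{jk}^2\le\|U\|^2\|U\|_a^2$.

\subsection{Well-posedness}

The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lip}
The map $\grad:X\to X$ vanishes on $[V_*]$. On the ball $\|U\|_a\le r$ it is
Lipschitz with constant $\lambda_1^{-1}+3r^2\lambda_1^{-2}$.
\end{lemma}

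\begin{theorem}\label{thm:global}
For $U_0\in\MQ$, problem \eqref{eq:flow} has a unique solution
$U\in C^1([0,\infty);X)$. It remains in $\MQ$ and satisfies
\begin{equation}\label{eq:diss}
\frac{\mathrm d}{\mathrm dt}E(U)=-\D(U)-\R(U)\le0 .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lip} and the Picard--Lindel\"of theorem give a unique maximal
solution. Along it, $O'=-AO-OA$. Hence $O(t)=\Phi(t)O(0)\Phi(t)^\top\ge0$, where
$\Phi'=-A\Phi$ and $\Phi(0)=I_N$. Moreover,
\[
\frac{\mathrm d}{\mathrm dt}E(U)=(U,\G U-UA)_a=\tr(M-KA)=-\D(U)-\R(U)\le0 .
\]
Thus $U$ and $U'$ are bounded in $X$, and the solution is global.
\end{proof}

\subsection{Asymptotic behavior}

\subsubsection{The key inequality}

The next theorem involves no dynamics. It serves for both the equation and the
scheme.

\begin{theorem}\label{thm:key}
Every $U\in\MQ$ satisfies $e(U)\ge0$ and
\begin{align}
\|[U]-[V_*]\|_a^2&\le2\Bigl(1+\frac{\lambda_N}{g}\Bigr)e(U),\label{eq:growth}\\
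\D(U)+\R(U)&\ge2\delta\,e(U)\Bigl(1-\frac{e(U)}{g}\Bigr).\label{eq:temple}
\end{align}
\end{theorem}

\begin{proof}
Take a singular value decomposition
$\langle V_*,U\rangle=Q_1\diag(c_i)Q_2^\top$ with $c_i\ge0$. No quantity in the
statement changes if $U$ is replaced by $UQ_2$, so we may assume that $Q_2=I_N$.
With $W=V_*Q_1$ we then have
\[
u_i=c_iw_i+y_i,\qquad i=1,\dots,N,
\]
where $y_i$ is orthogonal to $v_1,\dots,v_N$ in both inner products. Put
\[
\ell_i=\|w_i\|_a^2\le\lambda_N,\qquad
e_i=\tfrac12\bigl(\|u_i\|_a^2-\ell_i\bigr),\qquad\text{so that}\quad
\sum_ie_i=e(U).
\]
Since $\|u_i\|\ge1$, we have $1-c_i^2\le\|y_i\|^2$, and therefore
\[
2e_i=\|y_i\|_a^2-\ell_i(1-c_i^2)\ge(\lambda_{N+1}-\lambda_N)\|y_i\|^2 .
\]
It follows that
\begin{equation}\label{eq:ci}
0\le e_i\le e(U),\qquad 1-c_i\le\max\{0,1-c_i^2\}\le e_i/g .
\end{equation}
Summing $\|u_i-w_i\|_a^2=2e_i+2\ell_i(1-c_i)$ over $i$ now proves
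\eqref{eq:growth}.

For \eqref{eq:temple}, let $M_*=\sum_{j\le N}x_j^\top x_j$ and
$K_*=\sum_{j\le N}\lambda_jx_j^\top x_j$. These are the Gram matrices of
$(c_1w_1,\dots,c_Nw_N)$ in the two inner products. Thus $M_*=\diag(c_i^2)$, and
the diagonal entries of $K_*$ are $c_i^2\ell_i$. Keeping only the terms with
$j\le N<k$ in \eqref{eq:D} gives
\[
\D(U)\ge\delta\sum_{j\le N<k}(\lambda_k-\lambda_j)p_{jk}^2
=\delta\sum_{j\le N}\sum_{k\ge1}(\lambda_k-\lambda_j)p_{jk}^2
=\delta\tr(M_*K-K_*M).
\]
Here the added terms with $j,k\le N$ cancel in pairs, and the last equality is
\eqref{eq:expand}. Next, $\delta K_*\le\delta\lambda_NM\le M$ and $O\ge0$, so
\[
\R(U)\ge\delta\tr(K_*O)=\delta\tr(K_*M-K_*).
\]
Adding the two bounds and using \eqref{eq:ci}, we obtain
\[
\D(U)+\R(U)\ge\delta\tr(M_*K-K_*)=2\delta\sum_ic_i^2e_i
\ge2\delta\Bigl(1-\frac{e(U)}{g}\Bigr)e(U).\qedhere
\]
\end{proof}

Both $\mathcal S_*$ and $[V_*]$ lie in the ball $\|U\|_a^2\le2\ES$.
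Lemma~\ref{lem:lip} and \eqref{eq:growth} therefore give
\begin{equation}\label{eq:gradbound}
\|\grad(U)\|_a\le C\sqrt{e(U)},\qquad U\in\mathcal S_* .
\end{equation}

\subsubsection{Exponential convergence}

\begin{theorem}\label{thm:flow}
Let $U(t)$ solve \eqref{eq:flow} with $U_0\in\mathcal S_*$. There is
$Q_*\in\mathcal O^N$ such that, for all $t\ge0$,
\begin{gather*}
0\le E(U(t))-E(V_*)\le\frac{g\,e(U_0)}{g-e(U_0)}\exp(-2\delta t),\\
\|\grad(U(t))\|_a+\|U(t)-V_*Q_*\|_a\le C\exp(-\delta t).
\end{gather*}
\end{theorem}

\begin{proof}
Write $e=e(U(t))$. By Theorems~\ref{thm:global} and~\ref{thm:key}, we have
$0\le e<g$ and $e'\le-2\delta e(1-e/g)$. The latter inequality is equivalent to
\[
\Bigl(\frac{e}{g-e}\Bigr)'\le-2\delta\,\frac{e}{g-e},
\]
and the energy estimate follows. By \eqref{eq:gradbound},
$\|U'(t)\|_a=\|\grad(U(t))\|_a\le C\exp(-\delta t)$. Integration over
$[t,\infty)$ shows that $U(t)$ converges in $X$ at the same rate. The limit lies
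in $[V_*]$ by \eqref{eq:growth}.
\end{proof}

Since $\mathcal S\subset\mathcal S_*$, this contains \cite[Theorem~3.11]{WZ},
where the rate is $\delta-\varepsilon$ and the estimates hold for
$t\ge T_\varepsilon$.

\begin{remark}\label{rem:sharp}
Let $U=(v_1,\dots,v_{N-1},v_N\cos\theta+v_{N+1}\sin\theta)$. Then
$e(U)=g\sin^2\theta$, $\R(U)=0$, and $\D(U)=2\delta g\sin^2\theta\cos^2\theta$,
so equality holds in \eqref{eq:temple}. On this family \eqref{eq:flow} reads
$\theta'=-\delta\sin\theta\cos\theta$, and $\tan\theta$ decays exactly like
$\exp(-\delta t)$. The value $\theta=\pi/2$ gives a steady state of energy
$\ES$. Hence neither the rate nor the energy threshold in
Theorem~\ref{thm:flow} can be improved.
\end{remark}

\section{Time discretization}\label{sec:discrete}

We show that the first stage of the scheme dissipates $\D$ and that the second
dissipates $\R$. Theorem~\ref{thm:key} then applies without change.

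\subsection{The two-stage scheme}

For $U\in X$ and $v\in L^2(\Omega)$, let
\[
\A_Uv=\sum_{i=1}^N\bigl[(u_i,v)\,\G u_i-(\G u_i,v)\,u_i\bigr].
\]
This is a bounded skew-adjoint operator on $L^2(\Omega)$ with range in
$H_0^1(\Omega)$. With $\tilde U_{n+\frac12}=(U_n+\hat U_{n+1})/2$, the scheme of
\cite{WZ} is
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
\hat U_{n+1}&=U_n+\tau_n\A_{U_n}\tilde U_{n+\frac12},\\
U_{n+1}&=\hat U_{n+1}-\tau_n\G U_{n+1}
\bigl(\langle U_{n+1},U_{n+1}\rangle-I_N\bigr).
\end{aligned}\right.
\end{equation}
The next lemma, proved in Appendix~\ref{app}, says that $\D(U)$ controls the
whole operator $\A_U$, and not merely $\A_UU$. This is what shortens the energy
estimate.

\begin{lemma}\label{lem:A}
For $U\in X$ and $v\in L^2(\Omega)$,
\[
(U,\A_UU)_a=-\D(U),\qquad
\|\A_Uv\|_a^2\le\frac{2\D(U)}{\lambda_1}\|v\|^2 .
\]
\end{lemma}

In the next two proofs we abbreviate $U_n$, $\tilde U_{n+\frac12}$,
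$\hat U_{n+1}$, $U_{n+1}$, $\A_{U_n}$, $\tau_n$ to $U$, $\tilde U$, $\hat U$,
$U_+$, $\A$, $\tau$. With $O_+=\langle U_+,U_+\rangle-I_N$, the second stage
reads
\begin{equation}\label{eq:second}
\hat U=U_++\tau\G U_+O_+ .
\end{equation}

\begin{theorem}\label{thm:wellposed}
Let $U_0\in\MQ$ and $0<\tau_n<\lambda_1$ for all $n$. Then \eqref{eq:scheme}
determines $\hat U_{n+1}$ and $U_{n+1}$ uniquely. Both belong to $\MQ$, and
$\|\tilde U_{n+\frac12}\|\le\|U_n\|$.
\end{theorem}

\begin{proof}
Suppose that $U\in\MQ$. The first stage is equivalent to
\[
U=(I-\tfrac\tau2\A)\tilde U,\qquad \hat U=(I+\tfrac\tau2\A)\tilde U .
\]
Since $\A$ is skew-adjoint, $I-\frac\tau2\A$ is invertible on $L^2(\Omega)$.
Thus $\hat U$ is uniquely determined, and $\hat U=U+\tau\A\tilde U\in X$. For
$\xi\in\mathbb R^N$,
\[
\|\hat U\xi\|^2=\|\tilde U\xi\|^2+\tfrac{\tau^2}4\|\A\tilde U\xi\|^2=\|U\xi\|^2 .
\]
Hence $\hat U\in\MQ$ and $\|\tilde U\|\le\|U\|$.

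The solutions of \eqref{eq:second} are the critical points in $X$ of
\[
J(V)=\frac1{2\tau}\|V-\hat U\|_a^2-\frac12\|V\|^2
+\frac14\tr\bigl(\langle V,V\rangle^2\bigr).
\]
The first two terms form a strongly convex quadratic, because $\tau<\lambda_1$.
The third is convex, because
$\tr(\langle V,V\rangle^2)=\max_{S\ge0}\bigl(2\|VS^{1/2}\|^2-\tr S^2\bigr)$.
So $J$ has exactly one critical point $U_+$.

Suppose that $O_+\xi=\omega\xi$ with $|\xi|=1$ and $\omega<0$. Then
$\|U_+\xi\|^2=1+\omega$, so $\omega\ge-1$ and $0\le I+\tau\omega\G\le I$ on
$L^2(\Omega)$. By \eqref{eq:second},
\[
1\le\|\hat U\xi\|^2=\|(I+\tau\omega\G)U_+\xi\|^2\le1+\omega,
\]
which is impossible. Therefore $U_+\in\MQ$.
\end{proof}

\subsection{Energy decay}

\begin{theorem}\label{thm:decay}
Let $U_0\in\MQ$ and $0<\tau_n\le\lambda_1^2/(8E(U_0))$ for all $n$. Then
\begin{align}
E(U_n)-E(\hat U_{n+1})&\ge\frac{\tau_n}2\D(U_n)\ge\|\hat U_{n+1}-U_n\|_a^2,
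\label{eq:stage1}\\
E(\hat U_{n+1})-E(U_{n+1})&=\tau_n\R(U_{n+1})
+\frac12\|U_{n+1}-\hat U_{n+1}\|_a^2.\label{eq:stage2}
\end{align}
In particular, neither stage increases the energy.
\end{theorem}

\begin{proof}
Since $2E(U_0)\ge\lambda_1$, we have $\tau_n\le\lambda_1/4$, and
Theorem~\ref{thm:wellposed} applies. Identity \eqref{eq:stage2} follows from
\eqref{eq:second} and $(U_+,\G U_+O_+)_a=\R(U_+)$.

For \eqref{eq:stage1} we may assume by induction that $E(U)\le E(U_0)$. Write
$\D=\D(U)$ and $b=\sqrt{2\D}/\lambda_1$. Lemma~\ref{lem:A} and
$\|\tilde U\|\le\|U\|\le\lambda_1^{-1/2}\|U\|_a$ give
\[
\|\A\tilde U\|_a\le b\|U\|_a,\qquad
\|\A^2\tilde U\|_a\le b\|\A\tilde U\|_a\le b^2\|U\|_a .
\]
Hence $\|\A\tilde U\|_a^2$ and $(U,\A^2\tilde U)_a$ are both at most
\[
b^2\|U\|_a^2=\frac{4E(U)\D}{\lambda_1^2}\le\frac{\D}{2\tau}.
\]
Now $\hat U-U=\tau\A\tilde U=\tau\A U+\frac{\tau^2}2\A^2\tilde U$. Therefore
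$\|\hat U-U\|_a^2\le\tau\D/2$, and
\[
E(\hat U)-E(U)=-\tau\D+\frac{\tau^2}2
\Bigl((U,\A^2\tilde U)_a+\|\A\tilde U\|_a^2\Bigr)\le-\frac\tau2\D .\qedhere
\]
\end{proof}

\subsection{Exponential convergence}

The stage that produces $U_n$ dissipates $\R(U_n)$, and the stage that starts
from $U_n$ dissipates $\D(U_n)$. We therefore compare the energies at $\hat U_n$
and $\hat U_{n+1}$.

\begin{theorem}\label{thm:scheme}
Let $U_0\in\mathcal S_*$ and $0<\tau_{\min}\le\tau_n\le\lambda_1^2/(8E(U_0))$
for all $n$. Set
\[
\kappa=\tau_{\min}\,\delta\Bigl(1-\frac{e(U_0)}g\Bigr)>0,\qquad
\rho=(1+\kappa)^{-1/2}\in(0,1).
\]
There is $Q_*\in\mathcal O^N$ such that, for all $n\ge0$,
\begin{gather*}
0\le E(U_n)-E(V_*)\le e(U_0)\,\rho^{2n-2},\\
\|\grad(U_n)\|_a+\|U_n-V_*Q_*\|_a\le C\rho^n .
\end{gather*}
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:key}, \ref{thm:wellposed}, and~\ref{thm:decay}, all
iterates lie in $\MQ$ and
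\[
g>e(U_0)\ge e(\hat U_1)\ge e(U_1)\ge e(\hat U_2)\ge\cdots\ge0 .
\]
For $n\ge1$, add \eqref{eq:stage2} at step $n-1$ to \eqref{eq:stage1} at step
$n$, and apply \eqref{eq:temple}:
\[
e(\hat U_n)-e(\hat U_{n+1})\ge\frac{\tau_{\min}}2\bigl(\D(U_n)+\R(U_n)\bigr)
\ge\kappa\,e(U_n)\ge\kappa\,e(\hat U_{n+1}).
\]
Thus $e(U_n)\le e(\hat U_n)\le\rho^{2n-2}e(U_0)$ for $n\ge1$, and the energy
estimate is trivial for $n=0$. The gradient estimate follows from
\eqref{eq:gradbound}.

By \eqref{eq:stage1} and \eqref{eq:stage2}, each stage of step $n$ moves the
iterate by at most $\sqrt{2e(U_n)}$. Hence $\|U_{n+1}-U_n\|_a\le C\rho^n$.
Summation shows that $U_n$ converges in $X$ with error at most $C\rho^n$. The
limit lies in $[V_*]$ by \eqref{eq:growth}.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:scheme} contains \cite[Theorem~4.7]{WZ}. That theorem asserts
the same three rates for some $\rho\in(0,1)$ and all large $n$. It assumes that
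$U_0\in\mathcal S$ and
\[
0<\tau_{\min}\le\tau_n\le
\min\Bigl\{\frac{\lambda_1}2,\ \frac1{4c_a},\ \frac{\lambda_1}{4c_em}\Bigr\},
\]
where $m=\lambda_{\max}(\langle U_0,U_0\rangle)\ge1$,
\[
c_a=\frac{Nm}{\lambda_1}+\frac{\sqrt{2NE(U_0)m}}{\lambda_1^{3/2}},\qquad
c_e=2\bigl(E(U_0)c_a+c_\Omega^2E(U_0)m+1\bigr),
\]
and $c_\Omega$ is a Poincar\'e constant. Since $c_e\ge2NmE(U_0)/\lambda_1$, the
third bound alone gives
\[
\tau_n\le\frac1{Nm^2}\cdot\frac{\lambda_1^2}{8E(U_0)} .
\]
So our hypotheses hold, and $e(U_0)\le g/2$ yields
$\rho\le(1+\tau_{\min}\delta/2)^{-1/2}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For quasi-Stiefel initial data below the first excited level, both exponential
convergence theorems of \cite{WZ} follow from inequality \eqref{eq:temple} and
an energy balance. The orthogonality error needs no separate treatment, because
it enters the dissipation through $\R$. The continuous rate is optimal, but we
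make no such claim for the discrete rate or the step-size bound. Like
\cite[Theorem~4.7]{WZ}, our result concerns the scheme with an exactly solved
second stage. It does not cover the single Picard update or the unrestricted
random initial data used in the experiments of that paper.

\appendix
\section{Proofs of auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
With $\Lambda=\diag(\lambda_1,\dots,\lambda_N)$ and $Q\in\mathcal O^N$,
\[
\grad(V_*Q)=V_*\Lambda^{-1}Q-V_*QQ^\top\Lambda^{-1}Q=0 .
\]
The linear part of $\grad$ satisfies $\|\G U\|_a\le\lambda_1^{-1}\|U\|_a$. The
cubic part is the restriction to the diagonal of a trilinear map with
\[
\|U\langle\G V,W\rangle\|_a\le\|U\|_a\|\G V\|\|W\|
\le\lambda_1^{-2}\|U\|_a\|V\|_a\|W\|_a .
\]
Changing one argument at a time gives the Lipschitz constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Since $\A_UU=\G UM-UA$, we have $(U,\A_UU)_a=\tr(M^2-KA)=-\D(U)$. Next,
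$(v_j,\A_Uv_k)=(\lambda_j^{-1}-\lambda_k^{-1})p_{jk}$. Expanding $v$ in the
basis $\{v_k\}$ and applying the Cauchy--Schwarz inequality in $k$, we find
\[
\|\A_Uv\|_a^2
\le\|v\|^2\sum_{j,k}\lambda_j
\Bigl(\frac1{\lambda_j}-\frac1{\lambda_k}\Bigr)^2p_{jk}^2
\le\frac{\|v\|^2}{\lambda_1}\sum_{j,k}\lambda_j\lambda_k
\Bigl(\frac1{\lambda_j}-\frac1{\lambda_k}\Bigr)^2p_{jk}^2 .
\]
By \eqref{eq:D}, the last sum equals $2\D(U)$.
\end{proof}

\end{document}
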